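\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round,authoryear]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\vect}{\operatorname{vec}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\F}{\mathrm{F}}
\newcommand{\Ahat}{\widehat A}
\newcommand{\ehat}{\widehat\epsilon}
\newcommand{\G}{\mathcal G}
\newcommand{\bX}{\mathbf X}
\newcommand{\bY}{\mathbf Y}

\title{Spatial Kernel Canonical Correlation Analysis without a Covariance Model: Kurtosis Identities, Valid Inference, and Sharp Fourth-Root Rates}
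\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Two spatial fields can appear associated merely because each is autocorrelated. The usual corrections restrict the form of that autocorrelation, and existing error bounds for spatial kernel restricted canonical correlation analysis (skrCCA) require it to be known. We show that no restriction is needed for mean-zero, jointly Gaussian blocks whose feature covariance does not vary with the site. The variance of the association matrix is bounded by the expected kurtosis deficits of the two blocks, and one realization suffices to bound these expectations. We construct a confidence ball for the matrix, a confidence set for its leading axes, and a test of the separable independence null. Each is valid in finite samples for every design, kernel, and spatial correlation. With $p$ and $q$ features, effective sample size $N$, and singular gap $\delta$, their precisions are of order $(pq/N)^{1/4}$, $\{(p+q)/N\}^{1/4}/\delta$, and $\{(p+q)/N\}^{1/4}$ in explicit ranges of the dimensions. On regular designs, all three orders are optimal. Not knowing the spatial covariance therefore replaces each square-root rate by a fourth-root rate.
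\end{abstract}

\section{Introduction}
Spatial studies often rest on one realization: one tissue section, one landscape, or one pair of maps. An association between two sets of variables must then be judged against the association that autocorrelation could produce by chance. This is the problem of nonsense correlation~\citep{Yule1926}. Its difficulty is that the autocorrelation is unknown, and an unrestricted covariance matrix has far more entries than there are observations.

\citet{Miao2026} meet this problem in their theory of spatial kernel restricted canonical correlation analysis (skrCCA). The method relates expression programs in cell types observed at different locations. It forms a kernel-weighted cross-covariance matrix and extracts its singular vectors. They bound the matrix error and convert that bound into guarantees for the fitted axes. Their radii depend on the true spatial covariance, and they leave open how to calibrate the radii, or a test for fitted axes, from data.

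Available calibrations constrain the dependence. The modified tests of \citet{Clifford1989} and \citet{Dutilleul1993} estimate a structured correlogram, and \citet{MullerWatson2022} control size over a specified family of correlations. Random shifts~\citep{Lotwick1982,Mrkvicka2021,Wi2026} rely on stationarity. For stationary time series they give finite-sample tests~\citep{Harris2020,YuanShou2024}, whose consistency was recently studied by \citet{YaoZhou2026}. \citet{Boguslavskaya2026} treats L\'evy processes and transformed fractional Brownian motions. None of these results covers an arbitrary correlation matrix at arbitrary sites.

We ask whether inference is possible in that generality, and at what cost. We assume only that the data are jointly Gaussian with mean zero and that observations of one type share a marginal covariance. Dependence strong enough to create a spurious association then also distorts the fourth moments of the data. A sample whose kurtosis is close to the Gaussian value thus gives evidence about its own effective size. Sample kurtosis fluctuates on the scale $N^{-1/2}$, so it can bound a variance to that order and a standard error to order $N^{-1/4}$. We prove that no procedure does better, and we find the sharp dependence on the numbers of features (Table~\ref{tab:rates}). To our knowledge, the fourth-root boundary is new even for testing the correlation of two scalar fields at paired sites.

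The closest idea comes from multiple testing. \citet{Efron2007}, \citet{Schwartzman2010}, and \citet{Azriel2015} describe how correlation deforms the histogram of standard normal variables, and \citet{SunStephens2018} use the fact that this deformation differs from a change of scale. Those analyses take the null marginal variance as known, whereas it is unknown here. Our basic statistic is an unstandardized version of the kurtosis of \citet{Mardia1970}. We pass from its expectation to its observed value by the polynomial anti-concentration inequalities of \citet{Carbery2001} and \citet{NSV2003}.

Section~\ref{sec:model} sets out the covariance classes. Sections~\ref{sec:matrix} and~\ref{sec:axes} construct confidence sets for the matrix and its axes, and Section~\ref{sec:test} constructs the test. Section~\ref{sec:lower} proves the matching lower bounds. Section~\ref{sec:summary} collects the rates and failure modes, and Section~\ref{sec:discussion} discusses their scope.

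\section{Association matrices and covariance classes}
\label{sec:model}
We require validity over a large class of laws and measure precision over weakly dependent subclasses. The procedures are not told which subclass, if any, contains the truth.

\subsection{Data blocks and kernel edges}
Let $X$ have rows $x_i^\top$ with $x_i\in\R^p$, and let $Y$ have rows $y_j^\top$ with $y_j\in\R^q$. The sites are fixed and may differ between blocks. Let $L$ be a fixed nonnegative kernel matrix whose entries sum to one, with row sums $d_i$ and column sums $d'_j$. As in \citet{Miao2026}, define
\[
\Ahat=X^\top LY,\qquad A^0=\E\Ahat,\qquad E=\Ahat-A^0,\qquad V_A=\E\|E\|_\F^2 .
\]
Paired data correspond to $L=I_n/n$. We write $r=\max(p,q)$ and $\|A\|_4=\{\sum_j\sigma_j(A)^4\}^{1/4}$ for the Schatten-4 norm. Thus $\|A\|_\op\le\|A\|_4\le r^{1/4}\|A\|_\op$ and $\|A\|_\F\le r^{1/4}\|A\|_4$.

Let $\bX$ and $\bY$ have one row for each pair $(i,j)$, equal to $L_{ij}^{1/2}x_i^\top$ and $L_{ij}^{1/2}y_j^\top$. Then
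\[
\Ahat=\bX^\top\bY,\qquad S_x:=\sum_id_ix_ix_i^\top=\bX^\top\bX,\qquad S_y:=\sum_jd'_jy_jy_j^\top=\bY^\top\bY .
\]

\subsection{Covariance classes}
The \emph{full model} $\G$ consists of all mean-zero jointly Gaussian laws with $\Cov(x_i)=\Sigma_x$ for every $i$ and $\Cov(y_j)=\Sigma_y$ for every $j$. The matrices $\Sigma_x,\Sigma_y$ are unknown and may be singular. All other covariances, within and between blocks, are arbitrary.

The \emph{separable null} $\G_0\subset\G$ is the model of \citet[Theorem~3.6]{Miao2026}:
\[
X=R_x^{1/2}Z_x\Sigma_x^{1/2},\qquad Y=R_y^{1/2}Z_y\Sigma_y^{1/2},
\]
where $Z_x,Z_y$ are independent standard Gaussian matrices. Here the correlation matrices $R_x,R_y$ are arbitrary and unknown.

The class $\G_N\subset\G$ of laws with \emph{effective sample size at least $N$} is defined by
\[
\Sigma_x\preceq I,\qquad\Sigma_y\preceq I,\qquad
\Cov(\vect\bX)\preceq I/N,\qquad\Cov(\vect\bY)\preceq I/N .
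\]
The third condition is equivalent to the same bound for the stacked vectors $d_i^{1/2}x_i$. It holds with $N=n/m$ if $\Sigma_x\preceq I$, $d_i=1/n$, and each row is correlated with at most $m$ rows of its block, itself included. Separability is not required in $\G_N$.

\subsection{Gaussian polynomials}
One observed value of a Gaussian polynomial gives an upper confidence bound for its absolute mean, whatever the covariance.

\begin{lemma}[Anti-concentration]
\label{lem:anti}
Let $f$ be a polynomial of degree at most $m$ in a Gaussian vector, and let $C_m=4^m(m!+1)$. For $0<\alpha<1$, with probability at least $1-\alpha$, $\E|f|\le C_m\alpha^{-m}|f|$.
\end{lemma}
\begin{proof}
The comparison lemma of \citet[Section~2]{NSV2003}, which holds for log-concave measures by the remark ending their Section~1, states that
\[
\Pr\{|f|>(4t)^mc\}\le\Pr\{|f|\ge c\}^t\qquad(c>0,\ t\ge1).
\]
Take $c=\alpha^m\E|f|/C_m$, which we may assume positive. If $\Pr(|f|<c)>\alpha$, the right side is at most $e^{-\alpha t}$. Integration gives $\E|f|<4^mc(1+m!\alpha^{-m})\le\E|f|$, a contradiction.
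\end{proof}

We write $Z\lesssim a$ if $(\E|Z|^t)^{1/t}\le C(t)a$ for all $t\ge1$, where $C(t)$ depends only on $t$. Such bounds can be added and multiplied. For a scalar- or vector-valued Gaussian polynomial of bounded degree, it suffices to check $t=1$ or $t=2$, by hypercontractivity. Colons denote Wick products. See \citet{Janson1997} for these facts and for Wick's formula.

\section{Observable bounds on the matrix error}
\label{sec:matrix}
\citet[Corollary~3.8]{Miao2026} use the radius $(V_A/\alpha)^{1/2}$. We replace the unknown $V_A$ by a function of the marginal fourth moments.

\subsection{A kurtosis identity and a confidence ball}
Define
\[
H_x=(\tr S_x)S_x+2S_x^2-\sum_id_i\|x_i\|^2x_ix_i^\top,\qquad k(X)=\tr H_x ,
\]
and define $H_y$ and $k(Y)$ with the weights $d'_j$. We call $k(X)$ the \emph{kurtosis deficit}. For $p=1$ it equals $3(\sum_id_ix_i^2)^2-\sum_id_ix_i^4$. Put $C_{ii'}=\E x_ix_{i'}^\top$ and $C'_{jj'}=\E y_jy_{j'}^\top$.

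\begin{theorem}[Kurtosis bounds the error under arbitrary dependence]
\label{thm:ball}
For every law in $\G$,
\begin{equation}
\E k(X)=\sum_{i,i'}d_id_{i'}\bigl\{2(\tr C_{ii'})^2+\|C_{ii'}+C_{ii'}^\top\|_\F^2\bigr\},
\qquad V_A^2\le\E k(X)\,\E k(Y).
\label{eq:identity}
\end{equation}
Consequently, with probability at least $1-\alpha$,
\begin{equation}
\|\Ahat-A^0\|_\F\le\ehat_\alpha(X,Y):=80(3/\alpha)^{5/2}\,|k(X)k(Y)|^{1/4}.
\label{eq:radius}
\end{equation}
\end{theorem}
\begin{proof}
Write $\Sigma=\Sigma_x$ and $C=C_{ii'}$. Wick's formula gives $\E\|x_i\|^4=(\tr\Sigma)^2+2\tr\Sigma^2$ and
\[
\E\|x_i\|^2\|x_{i'}\|^2=(\tr\Sigma)^2+2\|C\|_\F^2,\qquad
\E(x_i^\top x_{i'})^2=\tr\Sigma^2+(\tr C)^2+\tr(C^2).
\]
The terms involving $\Sigma$ cancel in $\E k(X)$, which leaves the stated identity.

Write the data as a linear function of a standard Gaussian vector $g$. If column $a$ of $X$ is $\Phi g$ and column $b$ of $Y$ is $\Psi g$, then
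\[
\Var(\Ahat_{ab})\le2\|\Phi^\top L\Psi\|_\F^2=2\sum_{i,j,i',j'}L_{ij}L_{i'j'}(C_{ii'})_{aa}(C'_{jj'})_{bb}.
\]
Sum over $a,b$ and apply Cauchy--Schwarz with weights $L_{ij}L_{i'j'}$ to obtain
\[
V_A^2\le4\sum_{i,i'}d_id_{i'}(\tr C_{ii'})^2\sum_{j,j'}d'_jd'_{j'}(\tr C'_{jj'})^2\le\E k(X)\,\E k(Y).
\]
By Markov's inequality and Lemma~\ref{lem:anti}, each of the bounds $\|E\|_\F^2\le3V_A/\alpha$, $\E k(X)\le C_4(3/\alpha)^4|k(X)|$, and $\E k(Y)\le C_4(3/\alpha)^4|k(Y)|$ fails with probability at most $\alpha/3$. Since $C_4=80^2$, they imply~\eqref{eq:radius}.
\end{proof}

The radius also bounds $\|E\|_\op$. It can therefore be used in the sample-gap bound of \citet[Corollary~4.2]{Miao2026} and, after dividing $\alpha$ among the pairs of blocks, for the matrix errors in their multiblock and deflation bounds.

\subsection{Size of the radius}
Let $T=S_x-\Sigma_x$, let $\mathcal W=\sum_id_i\,{:}x_i^{\otimes4}{:}$, and let $W_{ab}=\sum_j\mathcal W_{jjab}$. For symmetric $B$, expanding the Wick product gives $\langle W,B\rangle=\sum_id_iw_B(x_i)$, where
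\begin{equation}
w_B(x)=(\|x\|^2-\tr\Sigma_x)\{x^\top Bx-\tr(B\Sigma_x)\}-4x^\top\Sigma_xBx+2\tr(B\Sigma_x^2).
\label{eq:wB}
\end{equation}
Substituting $S_x=\Sigma_x+T$, first for $X$ and then for a single score $Xu$, yields
\begin{equation}
H_x=(\tr T)T+2T^2-W,\qquad k(Xu)=3(u^\top Tu)^2-\langle\mathcal W,u^{\otimes4}\rangle .
\label{eq:wick}
\end{equation}
From now on $\lambda=(r/N)^{1/4}$. The condition $r^2\le N$ is equivalent to $r^{1/4}\lambda\le1$, and we use it repeatedly in this form.

\begin{lemma}[Moment bounds]
\label{lem:moments}
For a law in $\G_N$ with $r^2\le N$, the following bounds and their analogues for $Y$ hold.
\begin{enumerate}
\item[(i)] $\|E\|_\op+\|T\|_\op+|\tr T|\lesssim\lambda^2$ and $\|T\|_\F+\|\bX\|_\op\lesssim1$.
\item[(ii)] $\E\langle\mathcal W,\tau\rangle^2\le24\|\tau\|_\F^2/N$ for every fixed tensor $\tau$ of order four.
\item[(iii)] $k(X)\lesssim N^{-1/2}\tr\Sigma_x$.
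\end{enumerate}
\end{lemma}
\begin{proof}
(i) For unit $u,v$, write $\bX u=\Phi g$ and $\bY v=\Psi g$. Both $\Phi$ and $\Psi$ have Frobenius norm at most one and operator norm at most $N^{-1/2}$. Hence $\|\Phi^\top\Psi\|_\F\le N^{-1/2}$ and $\|\Phi^\top\Psi\|_\op\le1/N$. The Gaussian quadratic-form bound (\citealp{Laurent2000}; \citealp[Lemma~3.5]{Miao2026}) gives
\[
\Pr\{|u^\top Ev|>2\sqrt{t/N}+2t/N\}\le2e^{-t}.
\]
A union bound over two $1/4$-nets, with at most $9^{2r}$ pairs, gives $\|E\|_\op\lesssim\lambda^2$. The same argument applies to $T$. Also,
\begin{equation}
\tfrac12\Var(\tr T)=\sum_{i,i'}d_id_{i'}\|C_{ii'}\|_\F^2=\|\Cov(\vect\bX)\|_\F^2\le\tr\Sigma_x/N .
\label{eq:Csum}
\end{equation}
Finally, $\|T\|_\F\le r^{1/2}\|T\|_\op$ and $\|\bX\|_\op^2\le1+\|T\|_\op$.

(ii) We may take $\tau$ symmetric. A blockwise Kronecker product of positive-semidefinite block matrices is positive semidefinite, being a principal submatrix of their Kronecker product. Apply this to the matrices with blocks $N^{-1}1\{i=i'\}I-(d_id_{i'})^{1/2}C_{ii'}$ and $C_{ii'}^{\otimes3}$, and evaluate at the vector $(d_i^{1/2}\tau)_i$. Then
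\begin{equation}
\E\langle\mathcal W,\tau\rangle^2=24\sum_{i,i'}d_id_{i'}\langle\tau,C_{ii'}^{\otimes4}\tau\rangle
\le\frac{24}N\langle\tau,(I\otimes\Sigma_x^{\otimes3})\tau\rangle\le\frac{24}N\|\tau\|_\F^2 .
\label{eq:tensor}
\end{equation}

(iii) For $\tr W$, the tensor $\tau$ is the average of the three index arrangements of $I\otimes I$. The quadratic form $\langle\cdot,(I\otimes\Sigma_x^{\otimes3})\cdot\rangle$ equals $\tr\Sigma_x\tr\Sigma_x^2$ at each of them. By convexity and~\eqref{eq:tensor}, $\E(\tr W)^2\le24(\tr\Sigma_x)^2/N$. By~\eqref{eq:wick}, $k(X)+\tr W$ is nonnegative. Its mean is $\E k(X)\le(2p+4)\tr\Sigma_x/N$, by~\eqref{eq:identity} and~\eqref{eq:Csum}. Thus $\E|k(X)|\le11N^{-1/2}\tr\Sigma_x$.
\end{proof}

\begin{corollary}[Fourth-root radius]
\label{cor:size}
For a law in $\G_N$ with $r^2\le N$, $\ehat_\alpha(X,Y)\lesssim\alpha^{-5/2}(pq/N)^{1/4}$.
\end{corollary}
\begin{proof}
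Apply Lemma~\ref{lem:moments}(iii) to both blocks.
\end{proof}

\section{Confidence sets for the leading axes}
\label{sec:axes}
Inserting the matrix radius into a perturbation bound gives an angular error of order $(pq/N)^{1/4}$ divided by the gap. The leading axes, however, are affected by the error only along the population directions. Evaluating the kurtosis of each candidate score reduces $pq$ to $r$.

For unit $u,v$, let $z=(u,v)\in\R^{p+q}$, and let $\angle$ denote the angle between spans. If $z^\top z'\ge0$ for two such pairs, then $\|z-z'\|\le2\sin\angle(z,z')$. Let $z^0=(u^0,v^0)$ and $\widehat z$ be leading singular pairs of $A^0$ and $\Ahat$. Their gaps are $\delta=\sigma_1-\sigma_2$ and $\widehat\delta=\widehat\sigma_1-\widehat\sigma_2$, where a missing singular value is zero. With $\ehat=\ehat_{\alpha/3}$, define
\[
\mathcal C_\alpha=\Bigl\{z=(u,v):\ \{\widehat\delta-\ehat(X,Y)\}\sin\angle(z,\widehat z)\le\max\{\ehat(X,Yv),\ehat(Xu,Y)\}\Bigr\}.
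\]

\begin{theorem}[Coverage and width for the leading axes]
\label{thm:axes}
For every law in $\G$, $\Pr(z^0\in\mathcal C_\alpha)\ge1-\alpha$. For $0<\beta<1$, there are $c,C>0$ depending only on $\alpha,\beta$ such that, for every law in $\G_N$ with $pqr\le cN\delta^4$, with probability at least $1-\beta$,
\[
\sup_{z\in\mathcal C_\alpha}\sin\angle(z,z^0)\le\frac C\delta\Bigl(\frac rN\Bigr)^{1/4}.
\]
\end{theorem}
\begin{proof}
We use the residual argument of \citet{Wedin1972}. The matrix $\mathcal A=\left(\begin{smallmatrix}0&\Ahat\\\Ahat^\top&0\end{smallmatrix}\right)$ has eigenvalues at most $\widehat\sigma_2$ on $\widehat z^\perp$, and $(\mathcal A-\sigma_1I)z^0=(Ev^0,E^\top u^0)$. Projecting onto $\widehat z^\perp$ gives
\begin{equation}
(\sigma_1-\widehat\sigma_2)\sin\angle(z^0,\widehat z)\le\max\{\|Ev^0\|,\|E^\top u^0\|\}.
\label{eq:residual}
\end{equation}
Moreover, $\sigma_1-\widehat\sigma_2\ge\widehat\delta-\|E\|_\op$. The pairs $(X,Y)$, $(X,Yv^0)$, and $(Xu^0,Y)$ all satisfy the full model. Three applications of Theorem~\ref{thm:ball} prove coverage.

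For the width, take $c\le1$. Since $\delta\le1$, we have $r^2\le N$. Let $\mathcal W_l$ be the contraction of $\mathcal W$ with $4-l$ copies of $u^0$. It has $p^l$ entries, so Lemma~\ref{lem:moments}(ii) gives $\|\mathcal W_l\|_\F\lesssim p^{l/2}N^{-1/2}$. Expand $u=u^0+(u-u^0)$ in~\eqref{eq:wick} and use $\|T\|_\op^2\lesssim N^{-1/2}$ to obtain
\[
\sup_{\|u\|=1}\frac{|k(Xu)|}{(1+\sqrt p\,\|u-u^0\|)^4}\lesssim N^{-1/2}.
\]
The analogous bound holds for $Y$. Put $\mu=(pqr/N)^{1/4}$, so that $\lambda\le\mu\le c^{1/4}\delta$. By Lemma~\ref{lem:moments}, there is $C'=C'(\alpha,\beta)$ such that, with probability at least $1-\beta$,
\[
\|E\|_\op\le C'\lambda,\qquad\ehat(X,Y)\le C'\mu,\qquad
\max\{\ehat(X,Yv),\ehat(Xu,Y)\}\le C'(\lambda+\mu\|z-z^0\|)\ \text{ for all }z .
\]
For small $c$, both $\widehat\delta-\ehat(X,Y)$ and $\sigma_1-\widehat\sigma_2$ are then at least $\delta/2$. Let $z\in\mathcal C_\alpha$ and $\theta=\sin\angle(z,z^0)$. The set is symmetric, so we may assume $\|z-z^0\|\le2\theta$. The triangle inequality for sines and~\eqref{eq:residual} give $\theta\le4C'\lambda/\delta+4C'c^{1/4}\theta$. Choose $c$ so that $4C'c^{1/4}\le1/2$.
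\end{proof}

\section{Testing fitted associations}
\label{sec:test}
Rejecting when $\|\Ahat\|_\F>\ehat_\alpha$ has level $\alpha$ for every law in $\G$ with $A^0=0$. This test needs a signal of order $(pq/N)^{1/4}$. Under the separable null, a leading singular value of order $(r/N)^{1/4}$ is enough. The improvement comes from measuring kurtosis along the fitted directions. Define
\[
m_x=\tr(\Ahat^\top H_x\Ahat),\qquad m_y=\tr(\Ahat H_y\Ahat^\top),
\]
\begin{equation}
\widehat U=|m_xm_y|^{1/2}+|k(X)k(Y)|\Bigl\{\frac{\tr S_x^2}{(\tr S_x)^2}+\frac{\tr S_y^2}{(\tr S_y)^2}\Bigr\},
\label{eq:U}
\end{equation}
with $0/0=0$. The test rejects when
\begin{equation}
\|\Ahat\|_4^4>2C_4^3(9/\alpha)^{15}\,\widehat U .
\label{eq:test}
\end{equation}

\subsection{Level under arbitrary spatial correlation}
The directions in $m_x$ are fitted from the same data as $H_x$. This causes no difficulty for the mean of $m_x$: the matrix $\Ahat\Ahat^\top$ is quadratic in $X$, and $W$ is orthogonal to all quadratics.

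\begin{theorem}[Finite-sample level]
\label{thm:level}
For all $p,q$, every kernel, and every law in $\G_0$, the test~\eqref{eq:test} rejects with probability at most $\alpha$.
\end{theorem}
\begin{proof}
The matrices $\bX,\bY$ are independent and separable. Let $P,Q$ be their row covariances, and put $s_j=\tr\Sigma_x^j$ and $t_j=\tr\Sigma_y^j$. We may assume $s_1t_1>0$, since otherwise $\Ahat=0$. Put $\nu=\tr(PQ)$ and $\psi=\tr(PQPQ)\ge0$. Then $V_A=s_1t_1\nu$.

For fixed symmetric $B$, Wick's formula gives
\[
\E(\bX\bX^\top B\,\bX\bX^\top)=(s_1^2+s_2)PBP+s_2\tr(PB)P .
\]
Apply this to each block in turn and use $\E\{\tr(P\bY\bY^\top)\}^2=t_1^2\nu^2+2t_2\psi$. The result is
\begin{align}
\E\|\Ahat\|_4^4&=\{(s_1^2+s_2)(t_1^2+t_2)+2s_2t_2\}\psi+\{(s_1^2+s_2)t_2+s_2t_1^2\}\nu^2\notag\\
&\le6s_1^2t_1^2\psi+2V_A^2(s_2/s_1^2+t_2/t_1^2).
\label{eq:fourth}
\end{align}

Next, average $m_x$ over $\bY$. By~\eqref{eq:wick} and the orthogonality just noted,
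\[
\E m_x=t_1\E\langle(\tr T)T+2T^2,\bX^\top Q\bX\rangle .
\]
Rotate rows and columns so that $P$ and $\Sigma_x$ are diagonal. The entries of $\bX$ are then independent, and $T_{ab}=\sum_l{:}\bX_{la}\bX_{lb}{:}$. Changing the sign of one row preserves both $T$ and the law of $\bX$. Hence only the diagonal entries $Q_{ll}\ge0$ contribute, and every term in Wick's formula is nonnegative. In $\E(T_{ab}T_{bc}\bX_{lc}\bX_{la})$, retain only the pairing that joins the two occurrences of each of $a,b,c$. It contributes $P_{ll}^3(\Sigma_x)_{aa}(\Sigma_x)_{bb}(\Sigma_x)_{cc}$. Summing, and arguing symmetrically for $Y$, gives
\[
\E m_x\ge2s_1^3t_1\tr(P^3Q),\qquad\E m_y\ge2s_1t_1^3\tr(PQ^3).
\]
By Cauchy--Schwarz,
\[
\psi\le\tr(P^2Q^2)=\langle P^{3/2}Q^{1/2},P^{1/2}Q^{3/2}\rangle\le\{\tr(P^3Q)\tr(PQ^3)\}^{1/2}.
\]
Together with~\eqref{eq:identity} and~\eqref{eq:fourth}, this proves
\begin{equation}
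\E\|\Ahat\|_4^4\le3(\E m_x\,\E m_y)^{1/2}+2\,\E k(X)\,\E k(Y)\,(s_2/s_1^2+t_2/t_1^2).
\label{eq:key}
\end{equation}

Put $a=\alpha/9$. By Lemma~\ref{lem:anti} or Markov's inequality, each of
\[
\E m_x\le C_8a^{-8}|m_x|,\quad\E k(X)\le C_4a^{-4}|k(X)|,\quad
\E\tr S_x^2\le C_4a^{-4}\tr S_x^2,\quad\tr S_x\le s_1/a
\]
fails with probability at most $a$. The same is true of their four analogues for $Y$ and of $\|\Ahat\|_4^4\le\E\|\Ahat\|_4^4/a$. Suppose all nine hold. Since $s_2\le\E\tr S_x^2$ and $3C_8\le2C_4^3$, inequality~\eqref{eq:key} gives $\|\Ahat\|_4^4\le2C_4^3a^{-15}\widehat U$.
\end{proof}

\subsection{Power against weakly dependent alternatives}
For power we need the kurtosis along fitted directions to be as small as it would be along fixed directions.

\begin{lemma}[Kurtosis along fitted directions]
\label{lem:fitted}
For a law in $\G_N$ with $r^2\le N$ and $\rho:=\|A^0\|_4\ge\lambda$, we have $|m_x|+|m_y|\lesssim\lambda^2\rho^2$.
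\end{lemma}
\begin{proof}
By symmetry it suffices to treat $m_x$. Let $B=\Ahat\Ahat^\top$. Since $\|E\|_4\lesssim r^{1/4}\lambda^2\le\lambda$, we have $\|\Ahat\|_4\lesssim\rho$ and $\|B\|_\F\lesssim\rho^2$. Lemma~\ref{lem:moments}(i) then gives
\[
|\langle(\tr T)T+2T^2,B\rangle|\le(|\tr T|+2\|T\|_\op)\|T\|_\F\|B\|_\F\lesssim\lambda^2\rho^2 .
\]
By~\eqref{eq:wick}, it remains to bound the mean and variance of the polynomial $f=\langle W,B\rangle$. Write $x_i=\Phi_ig$, $\bX=\bX(g)$, and $\bY=\bY(g)$, with $g$ standard Gaussian and all maps linear. Then $\|\Phi_i\|_\op\le1$, and $\|\bX(h)\|_\F$ and $\|\bY(h)\|_\F$ are at most $N^{-1/2}\|h\|$.

\emph{Mean.} Fix $i$ and let $\partial_a$ denote differentiation along row $a$ of $\Phi_i$. Gaussian integration by parts gives $\E w_B(x_i)=\sum_{j,a,b}\partial_j^2\partial_a\partial_bB_{ab}$. Each second derivative of $\Ahat$ has Frobenius norm at most $2/N$, and each fourth derivative of $B_{ab}$ is a sum of six inner products of rows of such matrices. Hence $|\E f|\le24p^3/N^2\le24\lambda^4$.

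\emph{Influence of one site.} We claim that, for $x=x_i$,
\begin{equation}
\|Bx\|\lesssim\rho^2,\qquad x^\top Bx-\tr(B\Sigma_x)\lesssim\rho^2 .
\label{eq:site}
\end{equation}
Write $g=g'+g^\circ$, where $g'$ is the projection onto the row space of $\Phi_i$. Then $\E\|g'\|^2\le p$, and $g^\circ$ is independent of $g'$ and $x$. Put $A^\circ=\bX(g^\circ)^\top\bY(g^\circ)$, $B^\circ=A^\circ A^{\circ\top}$, and
\[
\Delta=\Ahat-A^\circ=\bX(g')^\top\bY(g^\circ)+\bX(g^\circ)^\top\bY(g')+\bX(g')^\top\bY(g').
\]
Given $g'$, each of the first two terms has expected squared Frobenius norm at most $r\|g'\|^2/N^2$. The third has norm at most $\|g'\|^2/N$. Thus $\|\Delta\|_\F\lesssim\lambda^4$ and $\|A^\circ\|_4\lesssim\rho$. By independence, \eqref{eq:site} holds with $B^\circ$ in place of $B$, and $\|A^{\circ\top}x\|\lesssim r^{1/4}\rho$.

Now $\|B-B^\circ\|_\F\lesssim\rho\lambda^4$. Therefore $\|(B-B^\circ)x\|$ and $\tr\{(B-B^\circ)\Sigma_x\}$ are both $\lesssim r^{1/2}\rho\lambda^4\le\rho^2$. Finally, $\|\Delta^\top x\|\lesssim r^{1/2}\lambda^4\le\lambda^2$, so
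\[
|x^\top(B-B^\circ)x|\le2\|A^{\circ\top}x\|\,\|\Delta^\top x\|+\|\Delta^\top x\|^2\lesssim r^{1/4}\rho\lambda^2+\lambda^4\le2\rho^2 .
\]
This proves~\eqref{eq:site}.

\emph{Variance.} The derivative of $f$ in direction $h$ is
\[
2\langle W\Ahat,\bX(h)^\top\bY+\bX^\top\bY(h)\rangle+\sum_id_i\nabla w_B(x_i)^\top\Phi_ih ,
\]
where $\nabla w_B$ is computed with $B$ fixed. Since $\sum_id_i\|\Phi_ih\|^2\le\|h\|^2/N$,
\begin{equation}
\|\nabla f\|\le2N^{-1/2}\|W\Ahat\|_\F(\|\bX\|_\op+\|\bY\|_\op)+N^{-1/2}\Bigl\{\sum_id_i\|\nabla w_B(x_i)\|^2\Bigr\}^{1/2}.
\label{eq:grad}
\end{equation}
Applied entrywise, Lemma~\ref{lem:moments}(ii) gives $\|WA^0\|_\F\lesssim rN^{-1/2}\|A^0\|_\F$ and $\|W\|_\F\lesssim r^{3/2}N^{-1/2}$. Since $\|W\Ahat\|_\F\le\|WA^0\|_\F+\|W\|_\F\|E\|_\op$, the first term in~\eqref{eq:grad} is $\lesssim r^{1/4}\lambda^4\rho+r^{1/2}\lambda^6\le2\lambda^2\rho^2$. By~\eqref{eq:wB},
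\[
\nabla w_B(x)=2\{x^\top Bx-\tr(B\Sigma_x)\}x+2(\|x\|^2-\tr\Sigma_x)Bx-4(\Sigma_xB+B\Sigma_x)x .
\]
Both $\|x_i\|$ and $\|x_i\|^2-\tr\Sigma_x$ are $\lesssim r^{1/2}$. By~\eqref{eq:site}, the second term in~\eqref{eq:grad} is $\lesssim N^{-1/2}r^{1/2}\rho^2=\lambda^2\rho^2$. The Gaussian Poincar\'e inequality $\Var f\le\E\|\nabla f\|^2$ completes the proof.
\end{proof}

\begin{theorem}[Detection at the fourth-root rate]
\label{thm:power}
For $0<\beta<1$, there is $C=C(\alpha,\beta)$ such that the test~\eqref{eq:test} has power at least $1-\beta$ at every law in $\G_N$ with $r^2\le N$ and $\|A^0\|_4\ge C(r/N)^{1/4}$. In particular, $\sigma_1(A^0)\ge C(r/N)^{1/4}$ suffices.
\end{theorem}
\begin{proof}
We have $\tr S_y^2/(\tr S_y)^2\le\|S_y\|_\op/\tr S_y$. By Lemma~\ref{lem:anti}, $\tr S_y\ge c(\beta)\tr\Sigma_y$ with probability at least $1-\beta/4$, and likewise for $X$. Combine these bounds with Lemmas~\ref{lem:moments} and~\ref{lem:fitted}. For some $C'=C'(\beta)$, with probability at least $1-\beta$, the two terms of~\eqref{eq:U} are at most $C'\lambda^2\rho^2$ and $C'\lambda^4$, and $\|\Ahat\|_4\ge\rho-C'\lambda$. These inequalities imply~\eqref{eq:test} once $\rho/\lambda$ is large enough.
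\end{proof}

\section{Matching lower bounds}
\label{sec:lower}
A product of random factors and random loadings can be read in two ways. Given the loadings, the blocks share factors and are associated. Given the factors, the blocks are independent and spatially correlated. Averaging dependent laws to obtain an independent one is also the idea behind the impossibility results of \citet{Ryabko2017} and \citet{YaoZhou2026}. In our construction, constant variance is obtained by placing the factors on a sphere, while the alternative requires Gaussian factors. The rates come from the difficulty of telling these apart.

\subsection{Spherical and Gaussian factors}
Low-dimensional projections of a sphere are nearly Gaussian~\citep{Diaconis1987}. We need a version for noisy linear images of any rank.

\begin{lemma}[Noisy images of a sphere]
\label{lem:sphere}
Let $\xi$ be uniform on the sphere of radius $\sqrt m$ in $\R^m$, and let $\zeta$ be an independent standard Gaussian vector. If $\|M\|_\op^2\le1/5$, the $\chi^2$ divergence of the law of $M\xi+\zeta$ from $\mathcal N(0,I+MM^\top)$ is at most $6\|M^\top M\|_\F^4/m^2$.
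\end{lemma}
\begin{proof}
Write $\phi(s)=\E\exp(s^\top\xi-\|s\|^2/2)=\sum_{j\ge0}c_j\|s\|^{2j}$. The function $\E e^{s^\top\xi}$ is an eigenfunction of the Laplacian with eigenvalue $m$, so $\nabla^2\phi+2s^\top\nabla\phi+\|s\|^2\phi=0$. Put $b_j=\{2j(2j-2+m)\}^{1/2}$ and $\nu_j=c_jb_1\cdots b_j$. Comparing coefficients gives
\[
\nu_0=1,\qquad\nu_1=0,\qquad b_{j+1}\nu_{j+1}+4j\nu_j+b_j\nu_{j-1}=0\quad(j\ge1).
\]
As $b_{j+1}\ge\max(2j,b_j)$, we have $|\nu_{j+1}|\le2|\nu_j|+|\nu_{j-1}|$. Hence $|\nu_j|\le3^{j-2}$ for $j\ge2$.

Put $U=(I+MM^\top)^{-1/2}M$ and $J=U^\top U$. The eigenvalues of $J$ are at most those of $M^\top M$. The vector $w=(I+MM^\top)^{-1/2}(M\xi+\zeta)$ has a bounded density with respect to the standard Gaussian law, and its Hermite generating function is
\[
\E\exp(t^\top w-\|t\|^2/2)=\phi(U^\top t).
\]
By Parseval's identity, $1+\chi^2$ is the squared norm of this power series when the monomials $t^l$ are orthogonal with squared norms $l!$. Rotate so that $UU^\top=\operatorname{diag}(h_a)$. The squared norm of $(\sum_ah_at_a^2)^j$ is
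\[
\sum_{|l|=j}\binom jl^2\prod_ah_a^{2l_a}(2l_a)!=2^jj!\,\E\Bigl(\sum_ah_a^2g_a^2\Bigr)^j=(b_1\cdots b_j)^2\,\E(\theta^\top J^2\theta)^j,
\]
where the $g_a$ are independent standard normal variables and $\theta$ is uniform on the unit sphere in $\R^m$. Since $\theta^\top J^2\theta\le1/25$,
\[
\chi^2=\sum_{j\ge2}\nu_j^2\,\E(\theta^\top J^2\theta)^j\le2\,\E(\theta^\top J^2\theta)^2
=2\,\frac{(\tr J^2)^2+2\tr J^4}{m(m+2)}\le\frac{6\|J\|_\F^4}{m^2}.\qedhere
\]
\end{proof}

\subsection{Independent blocks that imitate association}
The lower bounds use the design only through a partition into patches.

\begin{assumption}[Patch structure]
\label{ass:patch}
The sites of both blocks are divided into $n$ patches. Each patch has total $d$-weight and total $d'$-weight at most $1/N$. Pairs $(i,j)$ in a common patch carry total kernel mass $\gamma>0$.
\end{assumption}

Necessarily $n\ge N$. We call a sequence of designs \emph{regular} if $n/N$ and $1/\gamma$ are bounded. Identity pairing is regular with $n=N$ and $\gamma=1$. For evenly spread sites and a Gaussian kernel, the natural patches are squares several bandwidths wide.

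\begin{proposition}[Indistinguishable mixtures]
\label{prop:mix}
Under Assumption~\ref{ass:patch}, let $r^2\le n$ and $0<\eta<1$. There is $c=c(\eta)>0$ such that some mixture of laws in $\G_0$ is within total variation distance $\eta$ of a mixture of laws in $\G_N$ satisfying $\|A^0\|_\F\ge c\gamma(pq/n)^{1/4}$.
\end{proposition}
\begin{proof}
Assume $q\le p$. For a constant $t$ chosen below, put $a=tn^{-1/4}$ and $b=t(p/q)^{1/2}n^{-1/4}$, so that $a\le b\le t$. Let $G\in\R^{p\times p}$ and $G'\in\R^{q\times p}$ be standard Gaussian matrices. Let $\xi_1,\ldots,\xi_n$ be uniform on the sphere of radius $\sqrt p$ in $\R^p$. With $\pi$ denoting the patch of a site, set
\begin{equation}
M=\frac1{\sqrt p}\begin{pmatrix}\sqrt a\,G\\\sqrt b\,G'\end{pmatrix},\quad
\begin{pmatrix}\widetilde x_\ell\\\widetilde y_\ell\end{pmatrix}=M\xi_\ell+\zeta_\ell,\quad
x_i=\frac{\widetilde x_{\pi(i)}+\zeta^x_i}2,\quad y_j=\frac{\widetilde y_{\pi(j)}+\zeta^y_j}2 .
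\label{eq:construction}
\end{equation}
The noise vectors are standard Gaussian, and all ingredients are independent.

Given the $\xi_\ell$, the blocks are independent and Gaussian. The columns of $X$ are independent, with common covariance
\begin{equation}
\tfrac14\bigl[a\,\xi_{\pi(i)}^\top\xi_{\pi(i')}/p+1\{\pi(i)=\pi(i')\}+1\{i=i'\}\bigr].
\label{eq:nullcov}
\end{equation}
This matrix has constant diagonal, and the same holds for $Y$. Thus~\eqref{eq:construction} is a mixture of laws in $\G_0$.

Now condition on $M$ instead. Both $G$ and $G'$ have expected operator norm at most $2\sqrt p$~\citep[Section~7.3]{Vershynin2018}, and $\E\|GG'^\top\|_\F^2=p^2q$. By Markov's inequality and Lemma~\ref{lem:anti}, there is $\Lambda=\Lambda(\eta)\ge1$ such that the event
\begin{equation}
\|G\|_\op^2\le\Lambda p,\qquad\|G'\|_\op^2\le\Lambda p,\qquad\|GG'^\top\|_\F^2\ge p^2q/\Lambda
\label{eq:good}
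\end{equation}
has probability at least $1-\eta/2$. Fix $0<t\le\sqrt\eta/(10\Lambda)$. On this event,
\[
\|M\|_\op^2\le2\Lambda t\le1/5,\qquad\|M^\top M\|_\F\le\Lambda(a\sqrt p+b\sqrt q)=2\Lambda t\,p^{1/2}n^{-1/4}.
\]
Replace each $\xi_\ell$ by a standard Gaussian vector. By Lemma~\ref{lem:sphere}, the $\chi^2$ divergence per patch is at most $96\Lambda^4t^4/n$, and so is the Kullback--Leibler divergence. By Pinsker's inequality, the replacement changes the law of the data by at most $7\Lambda^2t^2\le\eta/2$ in total variation.

The new conditional law is Gaussian with independent patches, and $\widetilde x_\ell,\widetilde y_\ell$ have covariances at most $3I$. Hence $\Sigma_x\preceq I$ and $\Cov(\vect\bX)\preceq\frac14(3/N+1/N)I$, and likewise for $Y$. The law therefore belongs to $\G_N$. Its target is
\[
A^0=\frac{\gamma\sqrt{ab}}{4p}\,GG'^\top,\qquad\|A^0\|_\F\ge\frac{\gamma t}{4\sqrt\Lambda}\Bigl(\frac{pq}n\Bigr)^{1/4}.
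\]
Mix these laws over $M$ conditioned on~\eqref{eq:good}.
\end{proof}

\begin{theorem}[Optimality of the three rates]
\label{thm:lower}
Under Assumption~\ref{ass:patch}, let $r^2\le n$ and $0<\eta<1$. There is $c=c(\eta)>0$ with the following properties.
\begin{enumerate}
\item[(i)] Suppose a confidence set for $A^0$ has coverage $1-\alpha$ on $\G$. Under some law in $\G_N$, with probability at least $1-\alpha-\eta$, it contains a matrix at Frobenius distance at least $c\gamma(pq/n)^{1/4}$ from $A^0$.
\item[(ii)] Every test of level $\alpha$ on $\G_0$ has power at most $\alpha+\eta$ at some law in $\G_N$ whose target has rank one and satisfies $\sigma_1\ge c\gamma(r/n)^{1/4}$.
\item[(iii)] Let $r\ge2$ and $\gamma(r/n)^{1/4}\le5\delta_0\le\gamma$. Suppose a confidence set for $z^0$ has coverage $1-\alpha$ on $\G$. Under some law in $\G_N$ with $\delta\ge\delta_0$, with probability at least $1-\alpha-\eta$, it contains a pair $z$ with $\sin\angle(z,z^0)\ge c\gamma(r/n)^{1/4}/\delta_0$.
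\end{enumerate}
\end{theorem}
\begin{proof}
(i) The set contains zero with probability at least $1-\alpha$ under the null mixture of Proposition~\ref{prop:mix}. It therefore does so with probability at least $1-\alpha-\eta$ under some component of the other mixture.

(ii) Assume $p=r$. Apply the proposition with $q=1$, pad $Y$ with zero columns, and compare rejection probabilities in the same way.

(iii) Use the construction of (ii). Since $p\ge2$, we may enlarge $\Lambda$ so that the last inequality of~\eqref{eq:good} holds with the first row of $G$ deleted. Put $s=5\delta_0/\gamma\le1$. In both mixtures, add $\sqrt s\,f_\ell$ to the first coordinates of $\widetilde x_\ell$ and $\widetilde y_\ell$, where the $f_\ell$ are new independent standard normal variables. This does not increase the total variation distance.

The components of the first mixture now lie in $\G$ and have target $\gamma se_1e_1^\top/4$. Those of the second remain in $\G_N$ and have target $\gamma(se_1+w)e_1^\top/4$, where $w=\sqrt{ab}\,GG'^\top/p$. Here $\|w\|\le\Lambda t(p/n)^{1/4}\le s/10$, so $\delta\ge\delta_0$. The part $w_\perp$ of $w$ orthogonal to $e_1$ has norm at least $t\Lambda^{-1/2}(p/n)^{1/4}$. As in (i), under one of these laws the set contains $z=(e_1,e_1)$ with probability at least $1-\alpha-\eta$. For this pair, $\sin\angle(z,z^0)\ge\|z-z^0\|/2\ge\|w_\perp\|/(2.2s)$.
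\end{proof}

\subsection{Stationary fields at irregular sites}
The null covariances~\eqref{eq:nullcov} ignore the geometry of the sites. At generic sites, they are nevertheless limits of stationary covariances.

\begin{corollary}[The same boundary under stationarity]
\label{cor:stationary}
Suppose in addition that $n\ge3$ and $r\log^2n\le\sqrt n$. Suppose also that, within each block, no nontrivial integer combination of the sites $s_i\in\R^d$ vanishes; this holds for Lebesgue-almost every design. Then Theorem~\ref{thm:lower}(ii) remains true for tests that have level $\alpha$ only at independent, stationary, separable Gaussian fields with smooth integrable covariance functions.
\end{corollary}
\begin{proof}
In the construction for (ii), $a\le b\le t/\log n$. Each coordinate of $\xi_\ell$ satisfies $\Pr(|\xi_{\ell h}|>x)\le2e^{-x^2/2}$. For small $t$, we thus have $b\max_{\ell,h}\xi_{\ell h}^2\le1$ except with probability at most $2n^{3/2-1/(2t)}\le\eta$. Fix such factors. Choose $h$ uniformly from $\{1,\ldots,p\}$, and then choose independent signs $\varsigma_\ell$ with means $\{a/(1+a)\}^{1/2}\xi_{\ell h}$. Then
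\[
(1+a)\E\varsigma_\ell\varsigma_{\ell'}=a\,\xi_\ell^\top\xi_{\ell'}/p+1\{\ell=\ell'\}.
\]
The identity matrix is the average of $\varsigma\varsigma^\top$ over all sign vectors $\varsigma$ on the sites. Hence~\eqref{eq:nullcov} is a nonnegative combination of such matrices.

By Kronecker's approximation theorem, the vectors $(e^{\mathrm i\omega^\top s_i})_i$, $\omega\in\R^d$, are dense in the torus. Each $\varsigma\varsigma^\top$ is therefore a limit of matrices with entries
\[
\cos\{\omega^\top(s_i-s_{i'})\}\exp(-\varepsilon\|s_i-s_{i'}\|^2),\qquad\varepsilon>0 .
\]
These come from smooth integrable stationary covariances. Since~\eqref{eq:nullcov} is nonsingular, the Gaussian laws obtained from their nonnegative combinations converge in total variation. The same argument applies to the nonzero column of $Y$. The test thus rejects with probability at most $\alpha+\eta$ under the null mixture. Replace $\eta$ by $\eta/2$ throughout.
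\end{proof}

Thus, at such designs, any test with power tending to one uniformly over $\G_N$ at a faster rate has size tending to one over stationary nulls. This applies to every variant of spatial-shift calibration that conditions on the sites.

\section{Summary of rates and failure modes}
\label{sec:summary}
Table~\ref{tab:rates} compares the optimal rates with the bounds available when the covariance is known. The latter follow from the results of \citet{Miao2026} and Lemma~\ref{lem:moments}(i). The two remarks after it identify requirements that no other construction can avoid.

\begin{table}[!htb]
\centering\small
\caption{Worst-case precision over $\G_N$ for regular designs and fixed error probabilities, with $r=\max(p,q)$.}
\label{tab:rates}
\begin{tabular}{lllll}
\toprule
Task & Valid on & Known covariance & Unknown (sharp) & Range\\
\midrule
Frobenius ball for $A^0$ & $\G$ & $(pq/N)^{1/2}$ & $(pq/N)^{1/4}$ & $r^2\le N$\\
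Angle to the leading axes & $\G$ & $(r/N)^{1/2}/\delta$ & $(r/N)^{1/4}/\delta$ & $pqr\le cN\delta^4$, $r\ge2$, $\delta\le\gamma/5$\\
Detectable $\sigma_1(A^0)$ & $\G_0$ & $(r/N)^{1/2}$ & $(r/N)^{1/4}$ & $r^2\le N$\\
\bottomrule
\end{tabular}
\end{table}

\begin{remark}[Constant variance cannot be dropped]
Take Gaussian factors and $a=b=1$ in~\eqref{eq:construction}. Given the factors, the blocks are independent and Gaussian, with variances that depend on the site. Given the loadings, the patches are independent and identically distributed, and the association does not shrink with $n$. A test valid for all independent Gaussian blocks therefore has average power at most $\alpha$ against these alternatives, for every $n$.
\end{remark}

\begin{remark}[The cost of confidence is polynomial]
\label{rem:alpha}
The factor $\alpha^{-5/2}$ in~\eqref{eq:radius} cannot be reduced below order $\alpha^{-2}$. Take $n$ scalar pairs, $\alpha\le1/10$, and $a=n^{-1/4}/(250\alpha^2)$. Let
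\[
(x_i,y_i)=\tfrac12\{\sqrt a\,g\,\xi_i(1,1)+\zeta_i^\top\},
\]
with independent uniform signs $\xi_i$ and standard Gaussian $g,\zeta_i$. Given the signs, the law lies in $\G$ and has target $a/4$. The event $|g|\le5\alpha$ has probability at least $3\alpha$, so a valid set contains $a/4$ with conditional probability at least $2/3$. Given such a $g$, Lemma~\ref{lem:sphere} with $m=1$ puts the data within total variation $0.07$ of independent Gaussian pairs with target $ag^2/4\le a/16$. Under one of these laws, the set contains a point at distance at least $3a/16$ from the target with probability above $1/2$.
\end{remark}

\section{Discussion}
\label{sec:discussion}
In the Gaussian model with constant marginal covariance, one realization can separate true association from nonsense correlation without any model of spatial dependence. The exact cost is the passage from square-root to fourth-root rates. In fixed dimension, $N$ effectively independent observations support the precision that about $\sqrt N$ would give under a known covariance. A valid method that is uniformly more precise must draw that precision from additional assumptions or from replication.

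The results determine rates. The constants in~\eqref{eq:radius} and~\eqref{eq:test} are explicit but far too large for routine use, and Remark~\ref{rem:alpha} accounts for only part of their size. The guarantees use joint Gaussianity and a known mean. They do not automatically survive empirical centering or a feature reduction learned from the same data. The covariances in Corollary~\ref{cor:stationary} oscillate rapidly, so that result does not exclude faster rates under isotropy or a known bandwidth. We have not determined the sharp rates outside the ranges in Table~\ref{tab:rates}, or whether Theorem~\ref{thm:level} extends to nonseparable nulls.

\section*{Use of language models}
This manuscript, including its proofs, was produced by a language model and has not been independently checked.

\end{document}
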